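# Error Bounds for Inconsistent Convex Quadratic and Polynomial Inequalities and Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the distance from a point to the set of least-violation points of a possibly inconsistent system of convex polynomial inequalities. The bound is the excess violation raised to the power $1/D$, times a factor that grows polynomially with the norm of the point and its violation. No constraint qualification is needed, and the constants do not depend on the right-hand side. Here $D$ is at most the product of the degrees, and at most $d^n$ for degree $d$ in $n$ variables. The exponent is best possible in the worst case. For quadratic systems the factor can be replaced by a single constant, for all right-hand sides above a fixed lower bound. As an application, consider a rational convex polynomial program with a fixed number of nonlinear polynomials, degrees written in unary, and any number of linear constraints. If its objective is bounded below on the least-violation set, a point within distance $\varepsilon$ of an exact minimizer over that set can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

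**Keywords** error bounds; inconsistent inequalities; convex polynomials; convex programs

The constant in Hoffman's error bound [7] for a consistent system $Ax\le b$ does not depend on $b$. Mangasarian [12] showed that consistency can be dropped: a constant depending only on $A$, times the excess of $\|(Ax-b)_+\|_1$ over its minimum, bounds the distance from $x$ to the minimizers. These two facts are closely related. The least-violation points solve a consistent system whose right-hand side is unknown, so one wants a bound that holds for all right-hand sides at once.

The inequality $x^2\le b$ on the real line suggests what to expect in the nonlinear case. For $b>0$ the distance to the solution set is at most $(x^2-b)_+/(2\sqrt b)$, and this constant blows up as the inequality approaches inconsistency. The bound $(x^2-b)_+^{1/2}$, on the other hand, holds for every $b\ge0$. For $b<0$ the square root of the excess violation is exactly the distance to the least-violation point.

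We shall prove a bound of the second kind for every system

$$g(x)\le b, \tag{1}$$

where $g_1,\dots,g_m$ are polynomials that are convex on $R^n$ and have degree at most $d$, with $d\ge 2$. Define

$$r(x):=\|(g(x)-b)_+\|_1,\qquad \bar r:=\inf_x r(x),\qquad X^1:=\{x\mid r(x)=\bar r\}. \tag{2}$$

The subscript $+$ replaces negative components by zeros. Unmarked norms and all distances are Euclidean. Our principal result, Theorem 1, bounds $\operatorname{dist}(x,X^1)$ by $(r(x)-\bar r)^{1/D}$ times a polynomial in $\|x\|+r(x)$ that does not involve $b$. Linear inequalities contribute nothing to $D$.

Much is known about a fixed consistent system; see the survey [15]. Robinson [16] obtained a linear bound on bounded sets under Slater's condition. Luo and Luo [10] gave Hölder bounds with an unspecified exponent for polynomial systems. Wang and Pang [20] gave a global bound for convex quadratic systems with exponent $2^{-j}$, where $j\le m$ is a degree of singularity. Global bounds for convex polynomials are studied in [21, 9, 14]. For general convex polynomial systems, the best local exponent that we know of is that of Borwein, Li and Yao [3],

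$$\max\left\{\frac{2}{(2d-1)^n+1},\ \frac{1}{\binom{n-1}{\lfloor (n-1)/2\rfloor}d^{\,n}}\right\},$$

while examples exclude any exponent above $d^{-n}$ for even $d$. In these results the constant may depend on $b$. Lower semicontinuity of the solution set in $b$, without a rate, is classical [1].

Theorem 1 closes the gap in the exponent, makes the exponent independent of $n$ when few inequalities are nonlinear, and removes the dependence of the constants on $b$. The last feature has a computational consequence. The ellipsoid method finds points that almost satisfy convex polynomial constraints and almost minimize a convex polynomial objective [8, 6], and Slot, Steurer and Wiedmer [18] obtained polynomial time in this sense for one convex polynomial over a polyhedron. Finding a point near an exact solution is in general a stronger requirement [5]. Theorem 3 meets it in polynomial time for any fixed number of nonlinear polynomials.

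We begin by separating the linear and nonlinear parts of each inequality. Let

$$Q_i:=\int_{[0,1]^n}\nabla^2g_i(x)\,dx,\qquad c_i:=\nabla g_i(0),\qquad h_i(x):=g_i(x)-c_i^Tx,$$

and let $P_i$ be the orthogonal projector onto the range of $Q_i$. If $Q_iu=0$, the nonnegative polynomial $u^T\nabla^2g_i(x)u$ vanishes on the cube and hence everywhere. Then $\nabla^2g_i(x)u=0$ for all $x$, so $u^T\nabla g_i$ is constant. Therefore

$$g_i(x)=c_i^Tx+h_i(x),\qquad h_i(x)=h_i(P_ix), \tag{3}$$

and $P_i=0$ exactly when $g_i$ is affine. Decompositions of this type are well known [2, 18]. Let $d_i$ be the degree of $g_i$, and put

$$k:=\min\Big\{\#\{i\mid P_i\ne0\},\ \operatorname{rank}\sum_iP_i\Big\},\qquad D:=\text{the product of the $k$ largest }d_i. \tag{4}$$

Thus $D\le d^k\le d^{\min\{m,n\}}$, and $D=1$ for a linear system.

Our basic condition constant is a linear one. By Hoffman's theorem there is a $\sigma\ge1$ with the following property. Whenever a system

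$$P_i\xi=p_i\quad(i\in I),\qquad c_i^T\xi\le\beta_i\quad(i\in I')$$

is consistent, the distance from any $x$ to its solution set is at most $\sigma$ times its *residual* at $x$. The residual is the largest of the numbers $\|P_ix-p_i\|$ and $(c_i^Tx-\beta_i)_+$. One $\sigma$ serves for all index sets and right-hand sides. We shall mostly apply it to the system

$$P_i\xi=P_iw,\qquad c_i^T\xi\le b_i-h_i(w)\qquad(i\in I), \tag{5}$$

which freezes the nonlinear parts at a point $w$. Say that a point *satisfies* $I$ if it satisfies the inequalities of (1) indexed by $I$. By (3), every solution of (5) satisfies $I$. If $w$ satisfies $I$, then $w$ solves (5).

We also need a way to order the inequalities relative to a vector $a$. Let $J_0:=\{i\mid P_i=0\}$. List the other indices in nondecreasing order of $\|P_ia\|$. Start a new group at each index that enlarges the sum of the ranges of the projectors listed so far. This gives groups $J_1,\dots,J_{k'}$ with $k'\le k$. Put $I_l:=J_0\cup\dots\cup J_l$, and for $l\ge1$ let $\eta_l:=\|P_ja\|$, where $j$ is the first index of $J_l$. Then

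$$\|P_ia\|\le\sigma\eta_l\quad(i\in I_l),\qquad \|P_ja\|\ge\eta_l\quad(j\notin I_{l-1}). \tag{6}$$

The second inequality is immediate. For the first, consider the equations $P_i\xi=0$ for the indices up to and including the first one of $J_l$. They have a solution within $\sigma\eta_l$ of $a$, and this solution has $P_i\xi=0$ for every $i\in I_l$.

The next lemma contains the main idea. We repair one group at a time, moving toward a feasible point as in [16], with curvature taking the place of a Slater margin. That move may be long, so we use it only to show that (5) is consistent. Hoffman's bound then supplies a short move. Freezing a nonlinear part in order to apply Hoffman's bound is a device used in [13, 11].

**Lemma 1** ***(Error bound on a ball)*** *Let $g_1,\dots,g_m$ be convex functions of the form (3), not necessarily polynomials. Attach a number $d_i\ge2$ to each $i$ with $P_i\neq0$, and define $D$ by (4). Let $\rho,L\ge1$, and let $y$ solve (1) with $\|y\|\le\rho$. Suppose that all $g_i$ and $h_i$ are $L$-Lipschitz on the ball $\|z\|\le\rho+1$. Suppose also that*

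$$(1-t)g_i(z)+tg_i(y)-g_i((1-t)z+ty)\ \ge\ t(1-t)\big(\|P_i(z-y)\|/L\big)^{d_i} \tag{7}$$

*for all $z$ in that ball, all $t\in[0,1]$ and all $i$ with $P_i\ne0$. Then for $\|x\|\le\rho$,*

$$\operatorname{dist}(x,\{\xi\mid g(\xi)\le b\})\le162\,\rho\,\sigma^4L^6\,\|(g(x)-b)_+\|_\infty^{1/D}.$$

**Proof** Put $v:=\|(g(x)-b)_+\|_\infty$ and $K:=9\sigma^2L^3$. The asserted bound is $2\rho K^2v^{1/D}$. Since $\|x-y\|\le2\rho$, we may assume that $0<K^2v^{1/D}\le1$.

Form the groups for $a=x-y$. Let $p_l$ be the largest $d_j$ with $j\in J_l$, and put

$$\delta_0:=K^2v,\qquad \delta_l:=K^2v^{1/(p_1\cdots p_l)}.$$

Since $p_1\cdots p_{k'}\le D$, we have $v\le\delta_l\le K^2v^{1/D}\le1$. It therefore suffices to find, for each $l$, a point that satisfies $I_l$ and lies within $\delta_l$ of $x$. For $l=0$ this is Hoffman's bound.

Let $z$ be such a point for $l-1$. Write $\delta=\delta_{l-1}$ and $p=p_l$, and define

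$$s:=2L^2\delta^{1/p},\qquad t:=\min\{1,\,2s/\eta_l\},\qquad w:=(1-t)z+ty,$$

with $t=1$ if $\eta_l=0$. For every $i$,

$$g_i(z)-b_i\le v+L\delta\le2L\delta\le s. \tag{8}$$

We claim that $w$ satisfies $I_l$. This is clear if $t=1$, so let $t<1$. By convexity $w$ satisfies $I_{l-1}$. For $j\in J_l$, (6) gives $\|P_j(z-y)\|\ge\eta_l-\delta\ge\eta_l/2$. Hence

$$t\left(\frac{\|P_j(z-y)\|}{L}\right)^{d_j}\ge\left(\frac{t\eta_l}{2L}\right)^{d_j}=(2L\delta^{1/p})^{d_j}\ge2L\delta .$$

By (7) and (8), $g_j(w)\le b_j$. This proves the claim.

Thus (5) is consistent for $I=I_l$. We estimate its residual at $z$. For $i\in I_l$, (6) gives

$$\|P_i(w-z)\|=t\|P_i(z-y)\|\le t(\sigma\eta_l+\delta)\le3\sigma s, \tag{9}$$

and consequently

$$c_i^Tz-b_i+h_i(w)=g_i(z)-b_i+h_i(P_iw)-h_i(P_iz)\le s+3\sigma Ls\le4\sigma Ls.$$

So (5) has a solution within $4\sigma^2Ls$ of $z$. It satisfies $I_l$, and its distance from $x$ is at most

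$$\delta+8\sigma^2L^3\delta^{1/p}\le K\delta^{1/p}\le\delta_l,$$

where the last step uses $p\ge2$. $\square$

We now return to polynomials. The letter $C$ denotes constants, at least 1, that depend only on $g$ and may change from line to line. When $g$ is rational, let $N$ be its bit length, with $N\ge n+m+d$. The matrices $Q_i$ and $P_i$ are then rational, with bit length polynomial in $N$. By the standard determinant estimates [17], $\sigma$ and the reciprocals of the positive eigenvalues of the $Q_i$ are at most $2^{\mathrm{poly}(N)}$. So is the constant in

$$|g_i(x)|+|h_i(x)|+\|\nabla g_i(x)\|+\|\nabla h_i(x)\|\le C(1+\|x\|)^d. \tag{10}$$

Every $C$ up to the end of the proof of Theorem 1 is formed from these quantities, $n$ and $d$ by a fixed number of sums, products and powers of order $O(d)$. Hence it too is at most $2^{\mathrm{poly}(N)}$.

**Lemma 2** ***(Curvature of a convex polynomial)*** *There is a $C$ such that for every nonlinear $g_i$, all $y,z\in R^n$ and all $t\in[0,1]$,*

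$$(1-t)g_i(z)+tg_i(y)-g_i((1-t)z+ty)\ \ge\ t(1-t)\,\frac{s^2}{C}\,\min\{1,s/T\}^{d_i-2}, \tag{11}$$

*where $s:=\|P_i(z-y)\|$ and $T:=C(1+\|y\|)^d$.*

**Proof** We use two classical facts about a univariate polynomial $\pi$ of degree at most $j$ [4]. Markov's inequality states that $\max_{[0,1]}|\pi'|\le2j^2\max_{[0,1]}|\pi|$. Chebyshev's inequality implies that enlarging an interval by a factor $\lambda\ge1$ in length increases the maximum of $|\pi|$ by a factor of at most $(4\lambda)^j$.

Let $f$ be a convex univariate polynomial of degree at most $d$. By Markov's inequality, $f''$ is at least half its maximum over $[0,1]$ on some subinterval of length $1/(4d^2)$. Therefore, with $\alpha:=1/(128d^4)$,

$$\begin{aligned}(1-t)f(0)+tf(1)-f(t)&=\int_0^1\min\{t,\theta\}(1-\max\{t,\theta\})f''(\theta)\,d\theta\\ &\ge t(1-t)\int_0^1\theta(1-\theta)f''(\theta)\,d\theta\ \ge\ \alpha\,t(1-t)\max_{[0,1]}f''.\end{aligned} \tag{12}$$

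By (3) we may assume that $z=y+su$, where $s>0$ and $u$ is a unit vector in the range of $Q_i$. Let $\mu$ be the least positive eigenvalue of $Q_i$. Some point $a$ of the unit cube has $u^T\nabla^2g_i(a)u\ge\mu$. We transfer this curvature to the parallel line through $y$. Put

$$G(\xi):=g_i(\xi)-g_i(y)-\nabla g_i(y)^T(\xi-y)\ge0,\qquad \pi(\theta):=u^T\nabla^2g_i(y+\theta u)u,$$

and let $W$ be the maximum of $\pi$ on $[-2T,2T]$. The point $a\pm Tu$ is the midpoint of $2a-y$ and $y\pm2Tu$. Using first (12) on the segment from $a-Tu$ to $a+Tu$, and then convexity and Taylor's formula, we obtain

$$2\alpha\mu T^2\le G(a+Tu)+G(a-Tu)\le G(2a-y)+2T^2W.$$

By (10), the constant in $T$ can be chosen so that $G(2a-y)\le\alpha\mu T^2$. Then $W\ge\alpha\mu/2$. Chebyshev's inequality, applied to $[0,\min\{s,T\}]\subset[-2T,2T]$, gives

$$\max_{[0,s]}\pi\ \ge\ \frac{\alpha\mu}{2}\left(\frac{\min\{1,s/T\}}{16}\right)^{d_i-2}.$$

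Now apply (12) on the segment from $z$ to $y$ and enlarge $C$. $\square$

Lemma 1 also needs a feasible point of controlled norm. Solution bounds for convex polynomial systems go back to Tarasov and Khachiyan [19, 8]. We need one for real right-hand sides that is unaffected by large positive components of $b$.

**Lemma 3** ***(Size of a solution)*** *If (1) is consistent and $\beta:=\|(g(0)-b)_+\|_\infty$, then (1) has a solution of norm at most $[C(1+\beta)]^{d^{2k+1}}$.*

**Proof** Let $\nu(y):=\max_i\|P_iy\|$. Choose a solution $y$ for which $\nu(y)$ is within $1/4$ of its infimum over all solutions. Form the groups for $a=y$, and put

$$E_0:=1+\beta,\qquad E_l:=1+\beta+\max_{i\in I_l}\|P_iy\|\quad(l\ge1).$$

Consider (5) with $w=y$ and $I=I_l$. Since

$$h_i(y)-b_i=h_i(P_iy)-h_i(0)+g_i(0)-b_i,$$

its residual at the origin is at most $CE_l^d$. Hence some point $u_l$ satisfies $I_l$ and has $1+\|u_l\|\le CE_l^d$.

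We claim that $\eta_{l+1}\le C_1E_l^{d^2}$ for $l<k'$, if the constant $C_1$ is large enough. Suppose not, and let $w:=(y+u_l)/2$. This point satisfies $I_l$ by convexity. For $j\notin I_l$, apply Lemma 2 with $u_l$ in place of $y$ and $y$ in place of $z$. Here $T\le CE_l^{d^2}$, so (6) gives $s\ge\eta_{l+1}/2\ge T$ when $C_1$ is large. Thus

$$g_j(w)-b_j\le\tfrac12(g_j(u_l)-b_j)-\frac{s^2}{4C}\le CE_l^{d^2}-\frac{\eta_{l+1}^2}{16C}\le0,$$

again for large $C_1$. So $w$ solves (1). For large $C_1$ we also have $\nu(y)\ge\eta_{l+1}>\max\{1,2\|u_l\|\}$. Hence $\nu(w)\le\frac34\nu(y)<\nu(y)-\frac14$, contrary to the choice of $y$.

The claim and (6) give $E_{l+1}\le CE_l^{d^2}$, and therefore $CE_{l+1}\le(CE_l)^{d^2}$ with one fixed $C$. Since $k'\le k$, the point $u_{k'}$ is the required solution. $\square$

Lemma 3 implies the known fact [2] that the set of $b$ for which (1) is consistent is closed. Indeed, a convergent sequence of such right-hand sides has a bounded sequence of solutions. We can now prove the principal result.

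**Theorem 1** ***(Error bound for possibly inconsistent convex polynomial inequalities)*** *Let $g_1,\dots,g_m$ be convex polynomials, and let $\kappa:=(6d+1)d^{2k+1}$. There is a constant $\tau(g)\ge1$ such that for every $b\in R^m$ the set $X^1$ is nonempty, and for every $x\in R^n$*

$$\operatorname{dist}(x,X^1)\le\big[\tau(g)\,(1+\|x\|+r(x))\big]^{\kappa}\,\big(r(x)-\bar r\big)^{1/D}. \tag{13}$$

*If $g$ is rational, then $\tau(g)\le2^{\mathrm{poly}(N)}$.*

**Proof** Suppose first that (1) is consistent, and let $v:=\|(g(x)-b)_+\|_\infty$. Convexity gives $g_i(0)\le g_i(x)-c_i^Tx$, so $\beta\le v+C\|x\|$ in Lemma 3. Hence $x$ and some solution $y$ both have norm at most

$$\rho:=[C(1+\|x\|+v)]^{d^{2k+1}}.$$

By (10) and Lemma 2, the hypotheses of Lemma 1 hold with $L=C\rho^d$. For (7) it is enough that $L$ exceed $T$, $2\rho+1$ and the constant in (11). Lemma 1 bounds the distance by $C\rho^{6d+1}v^{1/D}$, so

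$$\operatorname{dist}(x,\{\xi\mid g(\xi)\le b\})\le[C(1+\|x\|+v)]^\kappa\,v^{1/D}. \tag{14}$$

For arbitrary $b$, consider the following system in $(x,\zeta)\in R^{n+m}$, where $e$ is a vector of ones:

$$g(x)-\zeta\le b,\qquad-\zeta\le0,\qquad e^T\zeta\le\bar r. \tag{15}$$

Its left-hand side depends only on $g$ and has the same $d$, $k$ and $D$. The system is consistent when $\bar r$ is replaced by any larger number, so by closedness it is consistent. The $x$-components of its solutions form $X^1$.

The point $(x,(g(x)-b)_+)$ has norm at most $\|x\|+r(x)$. It can violate only the last inequality of (15), by the amount $r(x)-\bar r\le r(x)$. Applying (14) to (15) at this point gives (13). $\square$

Three examples show the limits of the theorem.

*The exponent cannot be increased.* A nonlinear convex polynomial has even degree. For any even $d_1,\dots,d_k\ge2$, take the familiar chain [20, 3]

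$$x_1^{d_1}\le0,\qquad x_i^{d_i}-x_{i-1}\le0\quad(i=2,\dots,k).$$

Its only solution is the origin. The point with $x_k=t>0$ and $x_{i-1}=x_i^{d_i}$ has residual $t^D$ and distance at least $t$. Now let $t\to0$.

*Some growing factor is needed.* For the system $x_1^2-x_2\le0$, $-x_1\le-t$ with $t\ge1$, the point $(t-1,(t-1)^2)$ has residual 1 and distance at least $2t-1$. We do not claim that our $\kappa$ is the least possible.

*The theorem does not extend to all convex semialgebraic functions.* For $0<t<1$ consider

$$\sqrt{x_1^2+x_2^2}-x_1\le t^2,\qquad-x_2\le-t.$$

The point $(1,t)$ is a solution, and every solution has $x_1\ge(1-t^2)/2$. Yet the origin has residual $t$. Thus no Hölder bound is uniform in the right-hand side, even on a fixed ball.

Theorem 1 also measures the effect of noise in the data. If $x$ is a least-violation point for $b'$, its excess violation for $b$ is at most $2\|b-b'\|_1$. So on bounded sets of points and right-hand sides, $x$ lies within $O(\|b-b'\|^{1/D})$ of the least-violation set for $b$, whether or not either system is consistent.

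As in [12], the unknown $\bar r$ may be dropped from (13), but for an inconsistent system the bound then no longer vanishes on $X^1$. For least-squares violations there is a computable residual without this defect.

**Corollary 1** ***(Computable error bound for least-squares solutions)*** *Let $F(x):=\frac12\|(g(x)-b)_+\|^2$. For every $b$ the set $X^2:=\arg\min F$ is nonempty, and for every $x$*

$$\operatorname{dist}(x,X^2)\le2\big[\tau(g)(1+\|x\|+r(x))\big]^{2\kappa}\,\|\nabla F(x)\|^{1/(2D-1)},$$

*where $\tau(g)$ is taken to be at least the constant in (14).*

**Proof** The set $Z:=\{\zeta\mid g(\xi)\le b+\zeta\text{ for some }\xi\}$ is nonempty, closed and convex. Let $\bar\zeta$ be its element of least norm. Then $\bar\zeta\ge0$, because $\bar\zeta_+\in Z$. The vector $\zeta:=(g(x)-b)_+$ also lies in $Z$, so

$$\|\zeta-\bar\zeta\|^2\le\|\zeta\|^2-\|\bar\zeta\|^2.$$

It follows that $\min F=\frac12\|\bar\zeta\|^2$ and $X^2=\{\xi\mid g(\xi)\le b+\bar\zeta\}$.

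Let $v$ be the largest violation of this system at $x$, and let $\delta:=\operatorname{dist}(x,X^2)$. Then $v\le r(x)$, and by convexity of $F$,

$$v^2\le\|\zeta-\bar\zeta\|^2\le2(F(x)-\min F)\le2\|\nabla F(x)\|\,\delta.$$

With $W:=[\tau(g)(1+\|x\|+r(x))]^\kappa\ge1$, inequality (14) gives $\delta^{2D}\le2W^{2D}\|\nabla F(x)\|\,\delta$. The assertion follows because $2D/(2D-1)\le2$. $\square$

For quadratic systems the growing factor can be removed as long as $b$ is bounded below. The second example shows that some restriction on $b$ is necessary. For a single consistent right-hand side, a bound of the following form is due to Wang and Pang [20].

**Theorem 2** ***(Global error bound for possibly inconsistent convex quadratic inequalities)*** *Let $d=2$, so that $D=2^k$. For every $\beta_0\ge0$ there is a constant $\tau(g,\beta_0)$ such that for all $b\ge-\beta_0e$ and all $x\in R^n$,*

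$$\operatorname{dist}(x,X^1)\le\tau(g,\beta_0)\big[(r(x)-\bar r)+(r(x)-\bar r)^{1/D}\big].$$

**Proof** By Lemma 3, system (15) has a solution whose norm is bounded in terms of $g$ and $\beta_0$. So it suffices to treat a quadratic system (1) that has a solution $y$ with $\|y\|\le\rho$. We show that its solution set lies within $C(v+v^{1/D})$ of $x$, where $v:=\|(g(x)-b)_+\|_\infty>0$. In this proof $C$ may depend on $g$ and $\rho$. Write

$$h_i(z)=h_i(y)+a_i^TP_i(z-y)+q_i(z),\qquad q_i(z):=\tfrac12(z-y)^TQ_i(z-y),\qquad\|a_i\|\le C.$$

We repeat the induction of Lemma 1, with the groups for $x-y$. Let $z$ satisfy $I_{l-1}$, and let $\delta\ge\max\{v,\|z-x\|\}$. Put $s:=\gamma(\delta+\sqrt\delta)$, with a constant $\gamma\ge1$ chosen below. Define $t$ and $w$ from $s$ as before. Then (9) still holds. We show that $w$ satisfies $I_l$ and that (5), with $I=I_l$, has residual at most $Cs$ at $z$.

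If $t=1$, then $w=y$ and $\eta_l\le2s$. For $i\in I_l$,

$$c_i^Tz-b_i+h_i(y)\le v+c_i^T(z-x)+h_i(y)-h_i(x)\le v+C\delta+C\sigma\eta_l\le Cs.$$

If $t<1$, then $\eta_l>2s\ge2\delta$. For $j\in J_l$, the gradient of $g_j$ has norm at most $C(1+\eta_l)$ between $x$ and $z$. Hence $g_j(z)-b_j\le C\delta(1+\eta_l)$. On the other hand, if $\mu$ is the least positive eigenvalue of $Q_j$, then

$$t\,q_j(z)\ge\frac{\mu}{4}s\eta_l\ge\frac\mu8(s\eta_l+2s^2)\ge\frac{\mu\gamma}{8}\,\delta(1+\eta_l).$$

For a large enough constant $\gamma$ we therefore have $g_i(z)-b_i\le t\,q_i(z)$ for $i\in J_l$. The same inequality is trivial for $i\in I_{l-1}$. It follows that for all $i\in I_l$,

$$g_i(w)=(1-t)g_i(z)+tg_i(y)-t(1-t)q_i(z)\le b_i.$$

Moreover $q_i(w)\le(1-t)q_i(z)$, so (9) gives

$$c_i^Tz-b_i+h_i(w)\le g_i(z)-b_i+Cs-t\,q_i(z)\le Cs.$$

In both cases Hoffman's bound yields a point that satisfies $I_l$ and lies within $C(\delta+\sqrt\delta)$ of $x$. Starting from $\delta=\sigma v$, at most $k$ such steps give the bound $C(v+v^{1/D})$. $\square$

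Theorem 2 covers the monotone case of an extension suggested in [12]. Let $M$ be positive semidefinite, not necessarily symmetric. The linear complementarity problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)\le0$ is then a convex quadratic system with $k\le1$. Whether or not it is solvable, the excess residual plus its square root, times a constant depending on $M$ and $q$, bounds the distance to its least-violation set. This has the form of the bound in [13]. Since $q$ is fixed here, it can also be deduced by applying [20] to (15).

We next consider the possibly infeasible program of minimizing a convex polynomial $g_0$ subject to (1). We interpret it as

$$\bar f:=\inf\{g_0(x)\mid x\in X^1\},\qquad \bar X:=\{x\in X^1\mid g_0(x)=\bar f\}, \tag{16}$$

which is the usual program when (1) is consistent. From now on $d$, $k$, $D$ and $\kappa$ refer to the list $g_0,g_1,\dots,g_m$, and $N$ also counts the bits of $g_0$ and $b$. Convexity of the input is assumed and is not tested.

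**Theorem 3** ***(Error bound and complexity for possibly infeasible convex polynomial programs)***

*(a) There is a constant $\tau$, depending only on $g_0,\dots,g_m$, such that for every $b$ with $\bar f>-\infty$ the set $\bar X$ is nonempty, and for every $x$*

$$\operatorname{dist}(x,\bar X)\le\big[\tau(1+\|x\|+r(x)+\Delta(x))\big]^\kappa\Delta(x)^{1/D},$$

*where $\Delta(x):=r(x)-\bar r+(g_0(x)-\bar f)_+$.*

*(b) Given rational data and $\varepsilon=2^{-j}$ with $j\ge1$, one can decide whether $\bar f=-\infty$, and otherwise compute a rational $x$ with $\operatorname{dist}(x,\bar X)\le\varepsilon$, in time polynomial in $N$, $d^k$ and $\log(1/\varepsilon)$.*

**Proof** (a) Append the inequality $g_0(x)\le\bar f$ to (15). The enlarged system is consistent by closedness, and the $x$-components of its solutions form $\bar X$. Its largest violation at $(x,(g(x)-b)_+)$ is at most $\Delta(x)$. Apply (14). For rational data this gives $\tau\le2^{\mathrm{poly}(N)}$, because the possibly irrational numbers $\bar r$ and $\bar f$ occur only on the right-hand side.

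(b) We first test boundedness by the usual elimination along recession directions (compare [2]). Write (15) as $G_i(\xi)\le B_i$, $i\in I$, and put $G_0(\xi):=g_0(x)$. Let $c_i$, $h_i$ and $P_i$ now refer to the $G_i$. Consider the cone

$$U:=\{u\mid P_iu=0,\ c_i^Tu\le0\ \text{ for all }i\in I\cup\{0\}\}.$$

Along $u\in U$ each $G_i$ changes at the constant rate $c_i^Tu$. If some $u\in U$ has $c_0^Tu<0$, then $\bar f=-\infty$. If some $u\in U$ has $c_j^Tu<0$ with $j\in I$, then deleting $j$ from $I$ leaves the infimum unchanged, since that inequality can be restored by moving along $u$. We delete such indices one at a time, recomputing $U$. This takes polynomially many linear programs, none of which involves $\bar r$.

Unless unboundedness is found, we end with $c_i^Tu=0$ for all $u\in U$ and all $i\in I\cup\{0\}$. Applying Farkas' lemma to each $-c_i$ and adding gives numbers $\lambda_i\ge1$ and vectors $w_i$ with

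$$\sum_{i\in I\cup\{0\}}\lambda_ic_i=\sum_{i\in I\cup\{0\}}P_iw_i.$$

They solve a rational linear system, so they can be chosen of polynomial bit length. Each $h_i$ is minimized at the origin. Hence Lemma 2, with $y=0$ and $t=\frac12$, gives $h_i(\xi)\ge\|P_i\xi\|^2/C-C$ with $C\le2^{\mathrm{poly}(N)}$. Therefore

$$\sum_i\lambda_iG_i(\xi)=\sum_i\big(\lambda_ih_i(\xi)+w_i^TP_i\xi\big)\ge-2^{\mathrm{poly}(N)}\quad\text{for all }\xi.$$

Since $\bar r\le r(0)$, all $B_i$ are at most $2^{\mathrm{poly}(N)}$. We conclude that $\bar f\ge-2^{\mathrm{poly}(N)}$.

Lemma 3, applied to the enlarged system of part (a), now shows that $\bar X$ contains a point $\bar x$ of a cube $[-R,R]^n$, where $R$ is a known integer with $\log R$ polynomial in $N$ and $d^k$. Let $\Gamma\ge1$ be an integer bounding $\|x\|$, $r(x)$ and $|g_0(x)|$ on this cube. Taking $\tau$ to be an integer, put

$$W:=[\tau(2+2\Gamma)]^\kappa,\qquad\omega:=\frac{(\varepsilon/W)^D}{4\Gamma}.$$

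By (10), $\Gamma$ can be chosen so that $\log(1/\omega)$ is polynomial in $N$, $d^k$ and $\log(1/\varepsilon)$.

The function $r+\omega g_0$ is convex and can be evaluated exactly at rational points. The ellipsoid method minimizes such a function over a cube to a prescribed additive accuracy, in time polynomial in the bit lengths of the data, the cube and the accuracy [6, Section 4.3]. So within the stated time we find a rational $x$ in the cube with

$$r(x)+\omega g_0(x)\le\bar r+\omega g_0(\bar x)+\omega^2.$$

Since $r(x)\ge\bar r$, this gives $g_0(x)-\bar f\le\omega$. It also gives $r(x)-\bar r\le2\omega\Gamma+\omega^2$. Hence $\Delta(x)\le4\omega\Gamma=(\varepsilon/W)^D\le1$, and part (a) yields $\operatorname{dist}(x,\bar X)\le\varepsilon$. $\square$

We close with three remarks. First, the running time in Theorem 3 is polynomial whenever the number of nonlinear polynomials is fixed, or the number of variables that occur nonlinearly is fixed. Some dependence on $d^k$ is unavoidable when the output is written in binary: for even $d$, every solution of $x_1\ge2$, $x_i^d\le x_{i+1}$ $(i=1,\dots,k)$ has $x_{k+1}\ge2^{d^k}$. Second, the algorithm does not decide whether (1) is consistent. It has no need to, since the same error bound holds on both sides of the boundary of consistency. Third, Lemma 1 is not confined to polynomials. The log-sum-exp constraints of a geometric program have the form (3) and satisfy (7) with $d_i=2$ on every ball. On any ball they therefore admit an error bound with exponent $2^{-k}$ and a single constant, valid for all right-hand sides whose feasible set meets that ball.

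**References**

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer. *Non-Linear Parametric Optimization.* Akademie-Verlag, Berlin, 1982.

[2] E.G. Belousov and D. Klatte. A Frank–Wolfe type theorem for convex polynomial programs. *Computational Optimization and Applications*, 22:37–48, 2002.

[3] J.M. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24:498–527, 2014.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, New York, 1995.

[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39:2531–2597, 2010.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[7] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

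[8] L.G. Khachiyan. Convexity and complexity in polynomial programming. In *Proceedings of the International Congress of Mathematicians, Warsaw 1983*, pages 1569–1577. PWN, Warsaw, 1984.

[9] G. Li. On the asymptotically well behaved functions and global error bound for convex polynomials. *SIAM Journal on Optimization*, 20:1923–1943, 2010.

[10] X.-D. Luo and Z.-Q. Luo. Extension of Hoffman's error bound to polynomial systems. *SIAM Journal on Optimization*, 4:383–392, 1994.

[11] Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM Journal on Control and Optimization*, 30:408–425, 1992.

[12] O.L. Mangasarian. Error bounds for inconsistent linear inequalities and programs. *Operations Research Letters*, 15:187–192, 1994.

[13] O.L. Mangasarian and T.-H. Shiau. Error bounds for monotone linear complementarity problems. *Mathematical Programming*, 36:81–89, 1986.

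[14] H.V. Ngai. Global error bounds for systems of convex polynomials over polyhedral constraints. *SIAM Journal on Optimization*, 25:521–539, 2015.

[15] J.-S. Pang. Error bounds in mathematical programming. *Mathematical Programming*, 79:299–332, 1997.

[16] S.M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13:271–273, 1975.

[17] A. Schrijver. *Theory of Linear and Integer Programming.* John Wiley & Sons, Chichester, 1986.

[18] L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: Efficient convex polynomial programming. arXiv preprint, 2025.

[19] S.P. Tarasov and L.G. Khachiyan. Bounds of solutions and algorithmic complexity of systems of convex Diophantine inequalities. *Soviet Mathematics Doklady*, 22:700–704, 1980.

[20] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.

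[21] W.H. Yang. Error bounds for convex polynomials. *SIAM Journal on Optimization*, 19:1633–1647, 2009.
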